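# A Chaining-Free Proof of Asymptotic Normality for Active Powered Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The confidence intervals of `OptAPI` rest on a central limit theorem for an estimator whose sampling policy and power-tuning parameter are both chosen from the data. The loss is convex, but it may be nonsmooth, and the empirical objective has negative weights. Existing proofs at this level of generality depend on maximal inequalities for empirical processes. We give an elementary proof. A convex function is bounded at a point by the average of its absolute value over a ball, and this turns the required supremum into a single integral. A variance bound and dominated convergence then give one expansion, from which consistency, the $\sqrt n$ rate and normality all follow. The estimated sampling scale need only converge in probability. We also show that the theorem, as printed, omits a localization condition and is false without it. The condition we use is necessary and sufficient, so the proof covers every case in which the stated conclusion is true.

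## 1 Introduction

### 1.1 Motivation and Problem Formulation

Active inference spends a limited number of labels where a predictive model is least reliable, and uses the model's predictions elsewhere (Zrnic and Candès, 2024). The `OptAPI` paper (Anonymous, 2026) tunes both the sampling rule and the weight on the predictions by a determinant criterion. Its main result, Theorem 3, states that the tuned estimator is asymptotically normal. That theorem supplies the covariance being optimized and justifies the reported intervals.

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. copies of $(X,Y)$, and let $\ell_\theta(x,y)$ be convex in $\theta$. The target $\theta^\star$ minimizes $L(\theta)=\mathbb E\,\ell_\theta(X,Y)$ over $\Theta\subset\mathbb R^p$. A predictor $f$ and an uncertainty score $u\ge0$ are held fixed; if they were fitted on an independent pilot sample, we condition on that sample. For a budget $n_b<n$, a constant $\tau\in(0,1)$, and a scale $\widehat\eta>0$ computed from $X_1,\dots,X_n$, put

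$$\widehat\pi_i=(1-\tau)\min\{\widehat\eta\,u(X_i),1\}+\tau n_b/n .$$

Given $\mathcal F_n=\sigma\{(X_i,Y_i):i\le n\}$, the labeling indicators $\xi_i\sim\mathrm{Bern}(\widehat\pi_i)$ are independent. Write $w_i=\xi_i/\widehat\pi_i$, $\ell_{\theta,i}=\ell_\theta(X_i,Y_i)$ and $\ell^f_{\theta,i}=\ell_\theta(X_i,f(X_i))$. The estimator $\widehat\theta$ minimizes over $\Theta$ the objective

$$L_n(\theta)=\frac1n\sum_{i=1}^n\Big\{w_i\,\ell_{\theta,i}+\widehat\lambda\,(1-w_i)\,\ell^f_{\theta,i}\Big\},\tag{1.1}$$

where $\widehat\lambda$ may depend on all the observations.

The two familiar short routes to a limit theorem are unavailable. The score cannot be Taylor expanded, because the loss is assumed differentiable only at $\theta^\star$. The argmin argument for convex objectives does not apply, because $1-w_i$ can be negative. This leaves the following question.

*Can convexity of the loss replace empirical process theory when the objective itself is not convex?*

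### 1.2 Contribution and Organization

We show that it can.

- **A weighted convexity lemma.** Lemma 1 bounds the stochastic remainder by $o_p(|t|^2+1/n)$, where $t=\theta-\theta^\star$, uniformly on a fixed compact set. Its proof uses moments at one value of $t$ at a time. It needs no covering, bracketing, symmetrization, chaining or peeling.
- **A self-contained proof of the limit theorem.** Theorem 1 follows from Lemma 1 and the i.i.d. central limit theorem. No result on M-estimators is invoked. The hypothesis $\mathbb P(\widehat\eta\ne\eta^\star)\to0$ is weakened to $\widehat\eta\to_p\eta^\star$.
- **The exact range of validity.** The printed theorem has no consistency hypothesis, although its proof cites a result that requires one. Proposition 1 is a counterexample to the literal statement. Theorem 1 shows that the conclusion holds exactly when $\widehat\theta$ stays in a compact set with probability tending to one.

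**Organization.** Section 2 compares the available proofs. Section 3 states the lemma and the theorem, Section 4 gives examples and the counterexample, and Section 5 concludes. The assumptions and all proofs are in the Appendix.

## 2 Existing Works

**Proofs by empirical processes.** Angelopoulos et al. (2023), Zrnic and Candès (2024) and Anonymous (2026) adapt the proof of Theorem 5.23 of van der Vaart (1998). The first two assume consistency explicitly. That proof has two substantial inputs: a rate theorem obtained by peeling (Corollary 5.53), and an expansion at random local parameters (Lemma 19.31). Both rest on bracketing maximal inequalities, which are proved by chaining. Lemma 1 replaces both inputs, together with the consistency argument on compact sets.

Kluger and Bates (2026) use symmetrization and chaining to treat nonsmooth losses under multiwave sampling, for an estimator that combines three separate convex fits. Skalnes and Oberst (2026) treat Poisson and fixed-size sampling with continuously differentiable estimating functions. Both papers allow estimated policies that merely converge. Our comparison of the actual weights with i.i.d. weights follows Zrnic and Candès (2024) and Kluger and Bates (2026).

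**Proofs by convexity.** Elementary proofs for convex objectives are due to Haberman (1989), Pollard (1991), Niemiro (1992), and Hjort and Pollard (1993); see Brunel (2025) for constrained problems. The closest antecedent of this paper is Theorem 2.1 of Hjort and Pollard, whose remainder decomposition and moment conditions we use. When $L_n$ is convex their method already gives a short proof, and we claim no simplification of that special case. In general, their convexity lemma can be applied to each convex piece of (1.1). This gives an expansion for $|t|=O(n^{-1/2})$, but does not show that the minimizer lies in that region.

**Borrowed tools.** The bound of a convex function by its local average is classical (Evans and Gariepy, 2015, Theorem 6.7), and we reprove it as Lemma 2. Bounding a supremum by an integral before taking expectations is an idea familiar from Garsia et al. (1970). The passage from a uniform quadratic expansion to a limit law is standard (Pollard, 1985; Sherman, 1993). Our contribution is to obtain that expansion by averaging over balls with radius proportional to $|t|+n^{-1/2}$. We know of no earlier proof along these lines.

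Table 1: Routes to asymptotic normality.

| Route | Nonsmooth loss | Nonconvex $L_n$ | Source of the $\sqrt n$ rate |
|---|---|---|---|
| Taylor expansion of the score | No | Yes | Additional derivatives |
| Hjort and Pollard (1993) | Yes | No | Convexity of $L_n$ |
| van der Vaart (1998) and its adaptations | Yes | Yes | Chaining and peeling |
| This paper | Yes | Yes | One integral of pointwise moment bounds |

## 3 Methodology

### 3.1 General Framework

Throughout, $|\cdot|$ is the Euclidean norm and $\mathbf H=\nabla^2L(\theta^\star)$. We fix an open convex set $\mathcal O\ni\theta^\star$ on which the loss is convex and both $\ell_\theta(X,Y)$ and $\ell_\theta(X,f(X))$ are integrable. Usually $\mathcal O=\mathbb R^p$, but a small ball is allowed.

Let $g_i$ and $g_i^f$ be the gradients of $\ell_{\theta,i}$ and $\ell^f_{\theta,i}$ at $\theta^\star$. For $t\in T=\mathcal O-\theta^\star$, define

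$$R_i(t)=\ell_{\theta^\star+t,i}-\ell_{\theta^\star,i}-t^\top g_i,\qquad M(t)=\mathbb E R_i(t),$$

and define $R_i^f$ and $M^f$ in the same way from $\ell^f$. These functions are convex and nonnegative. The score is

$$S_n=\frac1n\sum_{i=1}^n\big\{w_ig_i+\widehat\lambda(1-w_i)g_i^f\big\}.$$

Substitution in (1.1) gives the identity

$$D_n(t):=L_n(\theta^\star+t)-L_n(\theta^\star)=t^\top S_n+M(t)+Z_n^{(1)}(t)+\widehat\lambda\big\{Z_n^{(2)}(t)-Z_n^{(3)}(t)\big\},\tag{3.1}$$

where

$$Z_n^{(1)}=\frac1n\sum_i w_iR_i-M,\qquad Z_n^{(2)}=\frac1n\sum_iR_i^f-M^f,\qquad Z_n^{(3)}=\frac1n\sum_iw_iR^f_i-M^f .$$

Each $Z_n^{(j)}$ is a random convex function minus its mean. We bound the three in absolute value, so the signs with which they enter (3.1) do not matter.

### 3.2 A Weighted Convexity Lemma

**Lemma 1 (Weighted convexity lemma).** *Let $T\subset\mathbb R^p$ be open and convex, with $0\in T$. Let $R(t)=R(t;X,Y)\ge0$ be convex in $t\in T$, with finite mean $M(t)$, and suppose that*

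$$M(t)=O(|t|^2),\qquad \mathbb E R(t)^2=o(|t|^2)\qquad\text{as }t\to0.\tag{3.2}$$

*For each $n$, let $w_1,\dots,w_n\ge0$ be independent given $\mathcal F_n$, with conditional means $1$ and conditional second moments at most a constant $b$. Put $Z_n(t)=n^{-1}\sum_iw_iR(t;X_i,Y_i)-M(t)$. Then, for every compact $K\subset T$,*

$$\mathbb E\,\sup_{t\in K}\frac{|Z_n(t)|}{(|t|+n^{-1/2})^2}\longrightarrow0 .$$

**Remark 1.** *At fixed $t$, the lemma is a law of large numbers. For $|t|$ of order $n^{-1/2}$, it is the usual local expansion. Its control of all intermediate scales at once is what removes the need for a separate rate theorem.*

### 3.3 Theoretical Guarantees

Assumptions I and II are stated in Appendix A. They are the conditions of the `OptAPI` theorem, with the weaker requirement $\widehat\eta\to_p\eta^\star$. Let $\rho$ and $\lambda^\star$ be the limits of $n_b/n$ and $\widehat\lambda$, and define

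$$\pi^\star(x)=(1-\tau)\min\{\eta^\star u(x),1\}+\tau\rho,$$

$$\mathbf V_\star=\mathrm{var}\Big\{\lambda^\star g_1^f+(g_1-\lambda^\star g_1^f)\frac{\xi^\star}{\pi^\star(X_1)}\Big\},$$

where $\xi^\star\sim\mathrm{Bern}(\pi^\star(X_1))$ given $(X_1,Y_1)$.

**Theorem 1 (Asymptotic normality).** *Under Assumptions I and II, let $\widehat\theta$ be a random vector that minimizes $L_n$ over $\Theta$ with probability tending to one. Then*

$$\sqrt n\,(\widehat\theta-\theta^\star)\xrightarrow{d}\mathcal N\big(0,\ \mathbf H^{-1}\mathbf V_\star\mathbf H^{-1}\big)\tag{3.3}$$

*if and only if*

$$\mathbb P(\widehat\theta\in K_0)\to1\quad\text{for some compact }K_0\subset\mathcal O.\tag{L}$$

**Corollary 1.** *In the setting of Theorem 1, each of the following implies (3.3):*

*(a) $\widehat\theta$ is consistent;*

*(b) $\Theta$ is contained in a compact subset of $\mathcal O$;*

*(c) $\Theta\subset\mathcal O$, and $L_n$ is convex on $\mathcal O$ with probability tending to one.*

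**Remark 2.** *The weaker condition on $\widehat\eta$ matters for the budget rule that `OptAPI` uses,*

$$\widehat\eta=\max\Big\{\eta>0:\sum_i\min\{\eta u(X_i),1\}\le n_b\Big\}.\tag{3.4}$$

*If $u(X)$ has no atoms, then $\mathbb P(\widehat\eta=\eta)=0$ for every fixed $\eta$, so the original hypothesis fails. Convergence in probability holds whenever $\mathbb P\{u(X)>0\}>\rho$. Both facts are checked in Appendix D.*

**Remark 3.** *Given a consistent covariance estimator, Slutsky's lemma turns (3.3) into nominal coverage of the Wald interval for each coordinate with positive limiting variance. This is Theorem 4 of Anonymous (2026).*

## 4 Examples

### 4.1 Means and Generalized Linear Models

For mean estimation and for linear, logistic and Poisson regression, the loss has the form $a(\theta,x)-\theta^\top q(x,y)$, up to a term free of $\theta$, with $a$ convex in $\theta$. The coefficient of $a(\theta,X_i)$ in the sum (1.1) is $\widehat\lambda+(1-\widehat\lambda)w_i$. This is nonnegative when $\widehat\lambda\in[0,1]$, which the `OptAPI` algorithm enforces. Hence $L_n$ is convex, as Angelopoulos et al. (2023) observed for PPI++, and Corollary 1(c) applies with no localization hypothesis.

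### 4.2 Failure without Localization

Let $X=(V,Q)$. Take $V,Q,Y$ independent, with $Q$ and $Y$ uniform on $\{-1,1\}$ and $\mathbb P(V>v)=3/v$ for $v\ge3$. Let $f\equiv0$, $u\equiv1$ and $\Theta=\mathbb R$. For $y\in[-1,1]$, define the convex loss

$$\ell_\theta\big((v,q),y\big)=\tfrac12(\theta-q-y)^2+(1-y^2)\,e^{v}(\theta-v)_+ .$$

Both population risks are finite everywhere, and $\theta^\star=0$. On $(-3,3)$ every loss is a $5$-Lipschitz quadratic with second derivative $1$. Take $n$ even and $n_b=n/2$, so that (3.4) gives $\widehat\eta=1/2$ and $\widehat\pi_i=1/2$. With $\widehat\lambda$ as below, all the printed hypotheses of the `OptAPI` theorem hold.

**Proposition 1.** *In this model, let $\widehat\lambda\in[0,1]$ satisfy $\widehat\lambda\to_p1$; the `OptAPI` tuning rule has this property. Then $L_n$ has a minimizer with probability tending to one, and every choice of minimizer satisfies $\liminf_n\mathbb P(\widehat\theta>3)\ge1/4$.*

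## 5 Concluding Remark

The limit theorem for `OptAPI` follows from convexity of the individual losses and pointwise moment bounds. Condition (L) is the only addition to its hypotheses. It cannot be dropped, and it is implied by the conclusion.

The argument has two limits. It uses convexity of the loss, a standing assumption of `OptAPI`, so it does not replace van der Vaart's theorem for arbitrary Lipschitz losses. Its constants also grow exponentially in $p$, so other tools would be needed in growing dimension.

# Appendix

**Overview.** Section A contains one fact about convex functions and the assumptions. Section B proves Lemma 1, and Section C proves Theorem 1 and Corollary 1. Section D verifies Remark 2 and Proposition 1; the proof of the theorem does not use it.

## A Useful Lemma and Technical Assumptions

Write $\operatorname{avg}_B$ for the Lebesgue average over $B$, and $B(t,\delta)$ for the closed ball with center $t$ and radius $\delta$.

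**Lemma 2.** *If $\varphi$ is finite and convex on a neighborhood of $B=B(t,\delta)\subset\mathbb R^p$, then $|\varphi(t)|\le2^{p+2}\operatorname{avg}_B|\varphi|$.*

*Proof.* Jensen's inequality gives $\varphi(t)\le\operatorname{avg}_B\varphi$. For the lower bound, average the inequality $\varphi(t)\ge2\varphi\big(\frac{t+s}2\big)-\varphi(s)$ over $s\in B$. The midpoint is uniform on $B(t,\delta/2)$, which has $2^{-p}$ times the volume of $B$. Hence $\varphi(t)\ge-(2^{p+1}+1)\operatorname{avg}_B|\varphi|$. ∎

**Assumption I (Loss).** *The minimizer $\theta^\star$ is interior to $\Theta$. The maps $\theta\mapsto\ell_\theta(X,Y)$ and $\theta\mapsto\ell_\theta(X,f(X))$ are convex on an open convex set $\mathcal O\ni\theta^\star$, where they have finite means $L$ and $L^f$. In addition:*

- *both maps are almost surely differentiable at $\theta^\star$;*
- *both are $C$-Lipschitz on a fixed neighborhood of $\theta^\star$, where $C=C(X,Y)$ and $\mathbb EC^2<\infty$;*
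- *$L$ and $L^f$ have second-order Taylor expansions at $\theta^\star$, and the Hessian $\mathbf H$ of $L$ there is positive definite.*

**Assumption II (Budget and tuning).** *For constants $\rho\in(0,1)$, $\eta^\star>0$ and $\lambda^\star\in\mathbb R$, we have $n_b/n\to\rho$, $\widehat\eta\to_p\eta^\star$ and $\widehat\lambda\to_p\lambda^\star$.*

Assumption I is Assumption 2 of Anonymous (2026), together with that paper's standing convexity assumption. Interiority is implicit there: its proof uses $\nabla L(\theta^\star)=0$ and cites a theorem for open $\Theta$. No separate lower bound on the sampling probabilities is needed, because

$$\widehat\pi_i\ge\kappa\quad\text{and}\quad\pi^\star\ge\kappa,\qquad\kappa:=\tau\rho/2,\tag{A.1}$$

for all large $n$. We consider only such $n$.

## B Proof of the Weighted Convexity Lemma

**Proof of Lemma 1.** Put $r(t)=|t|+n^{-1/2}$, and choose a compact $K'\subset T$ whose interior contains $K$. The letter $c$ denotes constants that do not depend on $n$, $t$ or $\varepsilon$. Finite convex functions on $T$ are continuous, so the suprema and integrals below are measurable. Continuity and (3.2) also give $0\le M(s)\le c|s|^2$ on $K'$.

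**(i) From the supremum to an integral.** Let $\varepsilon\in(0,1)$ be small enough that $B(t,\varepsilon r(t))\subset K'$ for all $t\in K$ and all $n$. Fix $t\in K$ and let $B=B(t,\varepsilon^2r(t))$. For $s\in B$, define $s'$ and $t'$ by

$$s=(1-\varepsilon)t+\varepsilon s',\qquad t=(1-\varepsilon)s+\varepsilon t'.$$

Both lie in $B(t,\varepsilon r(t))$, so they belong to $K'$ and have norm at most $2r(t)$. Since $M$ is convex and nonnegative, $M(s)\le M(t)+\varepsilon M(s')$ and $M(t)\le M(s)+\varepsilon M(t')$. Therefore

$$|M(s)-M(t)|\le c\,\varepsilon\,r(t)^2\qquad(s\in B).$$

The function $\varphi(s)=Z_n(s)+M(s)-M(t)$ is convex because the weights are nonnegative, and $\varphi(t)=Z_n(t)$. Lemma 2 gives

$$|Z_n(t)|\le c\,\varepsilon\,r(t)^2+c\operatorname{avg}_B|Z_n| .$$

The volume of $B$ is a constant multiple of $\varepsilon^{2p}r(t)^p$, and $r(s)\le2r(t)$ on $B$. Dividing by $r(t)^2$ and enlarging the domain of integration, we obtain

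$$\sup_{t\in K}\frac{|Z_n(t)|}{r(t)^2}\le c\,\varepsilon+c\,\varepsilon^{-2p}\int_{K'}\frac{|Z_n(s)|}{r(s)^{p+2}}\,ds.\tag{B.1}$$

As $\varepsilon$ is arbitrarily small, Tonelli's theorem reduces the lemma to

$$\int_{K'}\frac{\mathbb E|Z_n(s)|}{r(s)^{p+2}}\,ds\longrightarrow0.\tag{B.2}$$

**(ii) The integral near the origin.** If $a_i=a(X_i,Y_i)$ is square integrable, conditioning on $\mathcal F_n$ shows that the variables $w_ia_i$ are uncorrelated, with mean $\mathbb Ea_1$ and second moment at most $b\,\mathbb Ea_1^2$. Thus

$$\mathbb E\Big|\frac1n\sum_iw_ia_i-\mathbb Ea_1\Big|\le\sqrt{b\,\mathbb Ea_1^2/n}.\tag{B.3}$$

For $s\neq0$, let $\omega(s)=\{\mathbb ER(s)^2\}^{1/2}/|s|$. By (3.2), $\omega(s)\to0$ as $s\to0$. Choose $\delta>0$ such that $B(0,\delta)\subset T$ and $\omega\le1$ there. Apply (B.3) to $a=R(s)$ and substitute $s=h/\sqrt n$:

$$\int_{|s|\le\delta}\frac{\mathbb E|Z_n(s)|}{r(s)^{p+2}}\,ds\le\sqrt b\int_{|h|\le\delta\sqrt n}\frac{|h|\;\omega(h/\sqrt n)}{(1+|h|)^{p+2}}\,dh .$$

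The right side tends to zero by dominated convergence, since $|h|(1+|h|)^{-p-2}$ is integrable on $\mathbb R^p$.

**(iii) The integral away from the origin.** For $m\ge0$, write $R=\min(R,m)+(R-m)_+$ and apply (B.3) to the first term. This gives

$$\mathbb E|Z_n(s)|\le m\sqrt{b/n}+2\,\mathbb E\{R(s)-m\}_+ .$$

Taking $m=n^{1/4}$ shows that $\mathbb E|Z_n(s)|\to0$ for each $s$. Taking $m=0$ shows that $\mathbb E|Z_n(s)|\le2M(s)$. On $K'\setminus B(0,\delta)$ we have $r(s)\ge\delta$ and $M$ is bounded, so this part of the integral tends to zero by bounded convergence. This proves (B.2). ∎

## C Proofs for Asymptotic Behavior

**Proof of Theorem 1.** If (3.3) holds, then $\widehat\theta$ is consistent, and (L) holds with $K_0$ a small ball around $\theta^\star$. We prove the converse in four steps. Only the last uses (L).

**(i) One uniform expansion.** The ratio $R_1(t)/|t|$ tends to zero almost surely as $t\to0$, and is at most $2C$ near $0$. Dominated convergence gives $\mathbb ER_1(t)^2=o(|t|^2)$. In particular,

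$$M(t)=L(\theta^\star+t)-L(\theta^\star)-t^\top\mathbb Eg_1=o(|t|),$$

so $\mathbb Eg_1=\nabla L(\theta^\star)$. The Taylor expansion of $L$ now reads

$$M(t)=\tfrac12t^\top\mathbf Ht+o(|t|^2).\tag{C.1}$$

Hence $R_1$ satisfies (3.2), and the same reasoning applies to $R_1^f$. Also $\mathbb Eg_1=0$, because $\theta^\star$ is an interior minimizer.

By (A.1), both the weights $w_i$ and the constant weights $1$ meet the conditions of Lemma 1 with $b=1/\kappa$. Apply the lemma to the three remainders in (3.1), and use $\widehat\lambda=O_p(1)$. For any compact $K\subset T$ there is then a random variable $\Delta_n=o_p(1)$ such that

$$\big|D_n(t)-t^\top S_n-M(t)\big|\le\Delta_n\big(|t|^2+1/n\big)\qquad\text{for all }t\in K.\tag{C.2}$$

**(ii) The score.** We may write $\xi_i=\mathbf 1\{U_i\le\widehat\pi_i\}$, with $U_i$ i.i.d. uniform on $[0,1]$ and independent of $\mathcal F_n$. To arrange this, draw $U_i$ uniformly from $[0,\widehat\pi_i]$ if $\xi_i=1$, and from $(\widehat\pi_i,1]$ otherwise. Put $\pi_i^\star=\pi^\star(X_i)$ and $w_i^\star=\mathbf 1\{U_i\le\pi_i^\star\}/\pi_i^\star$.

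For $\alpha>0$ and $v\ge0$, the number $\min(\alpha v,1)$ lies between $\min(v,1)$ and $\alpha\min(v,1)$. Consequently,

$$\max_i|\widehat\pi_i-\pi_i^\star|\le d_n:=|\widehat\eta/\eta^\star-1|+|n_b/n-\rho|=o_p(1).$$

Given $\mathcal F_n$, the differences $w_i-w_i^\star$ are independent and centered, with variances

$$\frac1{\widehat\pi_i}+\frac1{\pi_i^\star}-\frac2{\max(\widehat\pi_i,\pi_i^\star)}=\Big|\frac1{\widehat\pi_i}-\frac1{\pi_i^\star}\Big|\le\frac{d_n}{\kappa^2}.$$

The conditional second moment of $n^{-1/2}\sum_i(w_i-w_i^\star)g_i$ is therefore at most $\kappa^{-2}d_n\,n^{-1}\sum_i|g_i|^2=o_p(1)$. By the conditional Chebyshev inequality, this sum is $o_p(1)$. The same holds with $g_i^f$ in place of $g_i$. Thus

$$\sqrt n\,S_n=\frac1{\sqrt n}\sum_iw_i^\star g_i+\widehat\lambda\,\frac1{\sqrt n}\sum_i(1-w_i^\star)g_i^f+o_p(1).$$

The pairs $\big(w_i^\star g_i,(1-w_i^\star)g_i^f\big)$ are i.i.d., centered and square integrable. The central limit theorem and Slutsky's lemma give

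$$\sqrt n\,S_n\xrightarrow{d}\mathcal N(0,\mathbf V_\star).\tag{C.3}$$

**(iii) The rate.** By (C.1), $M(t)/|t|^2$ is bounded below by a positive constant near $0$. Convexity and $M(0)=0$ then give $M(t)>0$ for every $t\ne0$. By compactness, there is $\gamma>0$ with $M(t)\ge2\gamma|t|^2$ on $K$.

Suppose that $\Delta_n\le\gamma$, an event whose probability tends to one. If $t\in K$ and $D_n(t)\le0$, then (C.2) gives $\gamma|t|^2\le|S_n||t|+\gamma/n$. On this event, therefore,

$$t\in K,\quad D_n(t)\le0\quad\Longrightarrow\quad|t|\le|S_n|/\gamma+n^{-1/2}.\tag{C.4}$$

The bound on the right is $O_p(n^{-1/2})$ by (C.3).

**(iv) The limit.** Assume (L), and choose $K$ to contain $K_0-\theta^\star$ and a ball around $0$. Put $\widehat t=\widehat\theta-\theta^\star$ and $\widetilde t=-\mathbf H^{-1}S_n$. With probability tending to one, both lie in $K$, the point $\theta^\star+\widetilde t$ lies in $\Theta$, and

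$$D_n(\widehat t\,)\le\min\{0,D_n(\widetilde t\,)\}.$$

By (C.3) and (C.4), both $\widehat t$ and $\widetilde t$ are $O_p(n^{-1/2})$. At either point, (C.1) and (C.2) give

$$D_n(t)=\tfrac12(t-\widetilde t\,)^\top\mathbf H(t-\widetilde t\,)-\tfrac12\widetilde t^{\,\top}\mathbf H\widetilde t+o_p(1/n).$$

Comparing the two values yields $(\widehat t-\widetilde t\,)^\top\mathbf H(\widehat t-\widetilde t\,)\le o_p(1/n)$. Since $\mathbf H$ is positive definite,

$$\sqrt n\,(\widehat\theta-\theta^\star)=-\mathbf H^{-1}\sqrt n\,S_n+o_p(1),$$

and (3.3) follows from (C.3). ∎

**Proof of Corollary 1.** Conditions (a) and (b) give (L) directly. For (c), take $K=B(0,\delta)\subset T$. Suppose that $L_n$ is convex and that its minimizer satisfies $|\widehat\theta-\theta^\star|>\delta$. The segment from $0$ to $\widehat\theta-\theta^\star$ then contains a point $t$ with $|t|=\delta$ and $D_n(t)\le0$. By (C.4), the probability that such a point exists tends to zero. Hence (L) holds. ∎

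## D Proofs for the Budget Rule and the Counterexample

**Proof of the claims in Remark 2.** Suppose that $u(X)$ has no atoms. Then $u(X)>0$ almost surely, and $\widehat\eta$ meets the constraint in (3.4) with equality. For fixed $\eta>0$, the only possible atom of $\min\{\eta u(X_i),1\}$ is $1$. By independence, the only possible atom of the sum is $n$. Since $n_b<n$, we get $\mathbb P(\widehat\eta=\eta)=0$.

Next, $G(\eta)=\mathbb E\min\{\eta u(X),1\}$ is continuous, concave and nondecreasing, with $G(0)=0$ and limit $\mathbb P\{u(X)>0\}$. It is strictly increasing wherever it is below that limit. If the limit exceeds $\rho$, there is thus an $\eta^\star>0$ with $G(\eta^\star-\varepsilon)<\rho<G(\eta^\star+\varepsilon)$ for all small $\varepsilon>0$. The law of large numbers at these two points, and monotonicity of the sum in (3.4), give $\mathbb P(|\widehat\eta-\eta^\star|\le\varepsilon)\to1$. ∎

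**Proof of Proposition 1.** We first check the tuning rule. The pilot estimate $\widetilde\theta_0$ is an average of values of $Q+Y$, so it lies in $[-2,2]$. In this model the `OptAPI` rule minimizes

$$\sum_i\xi_i\big\{(1-\lambda)(\widetilde\theta_0-Q_i)-Y_i\big\}^2$$

over $\lambda\in[0,1]$. The unconstrained minimizer satisfies

$$1-\lambda=\frac{\sum_i\xi_i(\widetilde\theta_0-Q_i)Y_i}{\sum_i\xi_i(\widetilde\theta_0-Q_i)^2}\xrightarrow{p}0$$

by the law of large numbers. Hence $\widehat\lambda\to_p1$.

Now let $\widehat\lambda$ be any sequence as in the statement. The variables $\sigma_i=1-w_i$ are independent uniform signs, independent of $\mathcal F_n$. On the event $\widehat\lambda\ge1/2$, whose probability tends to one,

$$D_n(\theta)=\tfrac12A_n\theta^2-B_n\theta+\frac{\widehat\lambda}n\sum_i\sigma_ie^{V_i}(\theta-V_i)_+,$$

where

$$A_n=\widehat\lambda+(1-\widehat\lambda)\frac1n\sum_iw_i\in[\tfrac12,2],\qquad B_n=\frac1n\sum_i\big\{w_i(Q_i+Y_i)+\widehat\lambda\sigma_iQ_i\big\}\in[-5,5].$$

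The last sum in $D_n$ grows at most linearly in $\theta$, so a minimizer exists. For $\theta\le3$ that sum vanishes, and $D_n(\theta)\ge\theta^2/4-5|\theta|\ge-25$.

Let $m=V_j=\max_iV_i$. Given $\mathcal F_n$, the events

$$\{\sigma_j=-1\}\qquad\text{and}\qquad\Big\{\sum_{i\ne j}\sigma_ie^{V_i}(m+1-V_i)\le0\Big\}$$

are independent, and each has probability at least $1/2$ by symmetry. Moreover, $\mathbb P(m<\sqrt n)=(1-3/\sqrt n)^n\to0$. With probability at least $1/4-o(1)$, we therefore have $m\ge\sqrt n$ and

$$D_n(m+1)\le(m+1)^2+5(m+1)-\frac{e^m}{2m^2}.$$

For large $n$, the right side is below $-25$ whenever $m\ge\sqrt n$. On this event every minimizer exceeds $3$. ∎
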